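\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large\bf Assessing transfer functions\\[1mm] through the signs of output increments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
{\bf Abstract.} The index of increase measures how close the transfer function of a control system is to being non-decreasing. Gribkova and Zitikis (2018) proved that its empirical version is consistent under random inputs, even when the function has structural breaks. Their proof rests on fine estimates for uniform order statistics and their spacings. We replace these estimates by one exact identity and the dominated convergence theorem. The argument uses only the denseness of the inputs. It gives almost sure convergence, and it reduces the assumptions at the endpoints to integrability.
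\end{quote}

\section{Introduction}
\label{intro}

Consider a filter that receives independent and identically distributed (iid) inputs $X_1,X_2,\dots$ with cumulative distribution function (cdf) $F$ and returns the outputs $Y_i=h(X_i)$. The transfer function $h$ is unknown and may have jumps. To judge from the data how far it is from being increasing, one arranges the first $n$ inputs as $X_{1:n}\le\dots\le X_{n:n}$ and computes
\begin{equation}\label{In}
\mathrm{I}_n=\frac{\sum_{i=2}^n\big(h(X_{i:n})-h(X_{i-1:n})\big)_+}
{\sum_{i=2}^n\big|h(X_{i:n})-h(X_{i-1:n})\big|},
\end{equation}
where $y_+=\max\{y,0\}$ and $0/0$ is given any fixed value. This is the empirical version of the index of increase of Davydov and Zitikis (2017). For equidistant inputs, it was studied by Chen et al.\ (2018).

The main result of Gribkova and Zitikis (2018), stated in their Theorems 2.1 and 2.2, identifies the limit in probability of $\mathrm{I}_n$. Their proof applies the mean-value theorem to each increment and then moves the random intermediate points to a deterministic grid. The cost of the move is controlled by exponential bounds for order statistics, the Gumbel limit for the largest spacing, covariances of spacings, and a ratio inequality for the empirical cdf.

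The result has since been used to detect intrusions and background risks (Gribkova and Zitikis, 2019, 2020). The closest later work known to us is by Sun et al.\ (2022, Section 7). They allow stationary inputs and reduce the problem, by telescoping, to the denominator of \eqref{In} and two boundary terms. Their transfer functions are absolutely continuous, so structural breaks are excluded.

The theory of functions of bounded variation offers another route. One first computes the total variation, defined as a supremum over all partitions. One then shows, by approximating a nearly optimal partition, that the sample partitions attain the supremum in the limit, taking care of the jumps and of the unobserved endpoints.

The proof below needs neither of these two steps, nor any estimate for order statistics. The denominator of \eqref{In} is \emph{exactly} the integral, against the increments of the transfer function, of the sign of the observed output increment. At any given point where the function rises or falls, this sign is correct from some sample size on, and dominated convergence finishes the proof. Integrating a derivative against step functions that tend to its sign is a classical device for computing the total variation of an indefinite integral (e.g., Natanson, 1955, Chapter IX). There the step functions come from an approximation theorem. Our observation is that the data supply them, and that they handle the jumps and the endpoints as well.

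Section~\ref{main} states the results, and Section~\ref{illustration} gives two examples that clarify the assumptions. The proofs are in Section~\ref{proofs}, and Section~\ref{conclude} records what else the argument yields.

\section{Main results}
\label{main}

Let $F^{-1}$ be the left-continuous quantile function, and put $g=h\circ F^{-1}$. We work under the three conditions of Gribkova and Zitikis (2018).

\begin{itemize}
\item[(C1)] The cdf $F$ has a density $f$.

\item[(C2)] There is a finite, possibly empty, set $T=\{\tau_1<\dots<\tau_m\}\subset(0,1)$ of break points such that
\[
H(u)=\frac{h'\circ F^{-1}(u)}{f\circ F^{-1}(u)}
\]
is defined and continuous on $(0,1)\setminus T$ and has finite one-sided limits at each $\tau_k$.

\item[(C3)] At each $\tau_k$, the function $g$ is left-continuous and has a finite jump $\Delta h_k=g(\tau_k+0)-g(\tau_k)$. Either some $\Delta h_k$ is non-zero, or $h'\circ F^{-1}$ does not vanish identically.
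\end{itemize}

As in that paper, $H$ is understood to be the derivative of $g$ on $(0,1)\setminus T$, written out by the chain rule. This is how $H$ is used in equation (4.4) there, and how the condition is restated by Gribkova and Zitikis (2020, Theorem 2.3). The convention amounts only to saying that $T$ contains all the discontinuities of $g$ (Section~\ref{reading}), and it cannot be dropped (Section~\ref{gap}).

\begin{theorem}\label{thm-main}
Assume {\rm (C1)--(C3)} and $\int_0^1|H(u)|\,\mathrm{d}u<\infty$. Then, almost surely,
\begin{equation}\label{limit}
\mathrm{I}_n\longrightarrow\mathrm{I}_F(h):=
\frac{\sum_{k=1}^m(\Delta h_k)_+ +\int_0^1H_+(u)\,\mathrm{d}u}
{\sum_{k=1}^m|\Delta h_k|+\int_0^1|H(u)|\,\mathrm{d}u}.
\end{equation}
\end{theorem}

Theorems 2.1 and 2.2 of Gribkova and Zitikis (2018) assert \eqref{limit} in probability under (C1)--(C3) and, respectively, the following assumptions:
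\begin{itemize}
\item[(A)] $H$ has finite limits at $0$ and $1$.
\item[(B)] For some $b,c>0$, we have $|H(u)|\le c\,(u(1-u))^{b-1}$ outside $T$. Moreover, near $0$ and $1$, the derivative $H'$ exists and $|H'(u)|\le c\,(u(1-u))^{b-2}$.
\end{itemize}
Under (A) the function $H$ is bounded, and under (B) it has an integrable majorant. Theorem~\ref{thm-main} therefore contains both results, and it shows that the assumption on $H'$ is superfluous.

The remaining theorem of that paper concerns noisy outputs, and we include it for completeness. Let $(X_i,Y_i)$ be iid copies of any pair $(X,Y)$ in which $X$ has a continuous cdf. Denote by $Y_{i,n}$ the output paired with $X_{i:n}$, and define $\mathrm{I}_n$ by \eqref{In} with $Y_{i,n}$ in place of $h(X_{i:n})$.

\begin{theorem}[Gribkova and Zitikis, 2018, Theorem 2.3]\label{thm-noise}
If $\mathbf{E}[Y^2]<\infty$ and $B_n:=n^{-1/2}\sum_{i=2}^n|Y_{i,n}-Y_{i-1,n}|$ tends to infinity in probability, then $\mathrm{I}_n\to1/2$ in probability.
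\end{theorem}

This follows at once from the telescoping identity recorded by Sun et al.\ (2022, equation (7.1)), and we claim no novelty for the deduction.

\section{Two illustrations}
\label{illustration}

\subsection{An oscillating transfer function with a break}

Take Lomax inputs with $F(x)=x/(1+x)$ for $x\ge0$, and let
\[
h(x)=\int_0^x\frac{\sin(1+t)}{(1+t)^2}\,\mathrm{d}t+\varrho\,\mathbf{1}\{x>1\},
\qquad \varrho\neq0 .
\]
Then $T=\{1/2\}$, $\Delta h_1=\varrho$, and $H(u)=\sin(1/(1-u))$. Assumption (A) fails because $H$ has no limit at $1$. Assumption (B) fails because $|H'(u)|=(1-u)^{-2}$ along a sequence tending to $1$. The jump rules out results for absolutely continuous functions. Since $H$ is bounded, Theorem~\ref{thm-main} applies.

\subsection{A gap in the support of the inputs}
\label{gap}

Let the inputs be uniform on $[0,1]\cup[2,3]$. Let $h$ be a smooth function equal to $x$ on $[0,1]$ and to $x-2$ on $[2,3]$. The quotient in (C2) equals $2$ on all of $(0,1)$. If it were read merely as a quotient, we could take $T=\varnothing$, and \eqref{limit} would predict the limit $1$. However, $g$ drops by $1$ at $u=1/2$, and Theorem~\ref{thm-main} with $T=\{1/2\}$ shows that the true limit is $2/3$. Hence, here as in the original theorems, $T$ has to include the jumps of $g$ that are caused by gaps in the support.

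\section{Proofs}
\label{proofs}

We begin with two direct consequences of (C1)--(C3). Integrating $g'=H$ between the break points and adding the jumps gives
\begin{equation}\label{increment}
g(w)-g(v)=\int_v^wH(u)\,\mathrm{d}u+\sum_{k:\;v\le\tau_k<w}\Delta h_k
\quad\textrm{for}\quad 0<v<w<1 .
\end{equation}

Also, the denominator of $\mathrm{I}_F(h)$ is positive. Otherwise $g$ would be constant by \eqref{increment}, so all jumps would vanish and $h$ would be constant on the range of $F^{-1}$. This range has no isolated points, since $F^{-1}$ is left-continuous and strictly increasing. Thus $h'\circ F^{-1}$ would vanish wherever defined, contrary to (C3).

\subsection{Proof of Theorem~\ref{thm-main}}
\label{proof-main}

The variables $U_i=F(X_i)$ are iid uniform on $(0,1)$, and almost surely $X_i=F^{-1}(U_i)$ for all $i$, so that $h(X_{i:n})=g(U_{i:n})$. The first $n$ of them miss a given interval of length $\ell>0$ with probability $(1-\ell)^n\to0$. Considering intervals with rational endpoints, we see that the sequence $(U_i)$ is almost surely dense in $(0,1)$. Fix a realization with these properties.

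On each cell $[U_{i-1:n},U_{i:n})$, $2\le i\le n$, define
\[
s_n(u)=\sgn\big(g(U_{i:n})-g(U_{i-1:n})\big),
\]
and let $s_n(u)=0$ outside the cells. Write \eqref{increment} for each cell, multiply by the value of $s_n$ on that cell, and add up. Since $y\sgn y=|y|$, this gives the identity
\begin{equation}\label{identity}
\sum_{i=2}^n\big|g(U_{i:n})-g(U_{i-1:n})\big|
=\int_0^1s_n(u)H(u)\,\mathrm{d}u+\sum_{k=1}^ms_n(\tau_k)\,\Delta h_k .
\end{equation}

Fix $u\in(0,1)$. By denseness, $u$ lies in a cell $[v_n,w_n)$ for all large $n$, and both $v_n$ and $w_n$ tend to $u$.
\begin{itemize}
\item If $u\notin T$ and $H(u)\ne0$, then $g'=H$ keeps its sign in a neighbourhood of $u$. Hence $s_n(u)=\sgn H(u)$ for all large $n$.
\item If $u=\tau_k$ and $\Delta h_k\ne0$, then $g(w_n)-g(v_n)\to\Delta h_k$ by (C3), because $v_n\le\tau_k<w_n$. Hence $s_n(\tau_k)=\sgn\Delta h_k$ for all large $n$.
\end{itemize}
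Therefore $s_nH\to|H|$ pointwise outside $T$, and $s_n(\tau_k)\Delta h_k\to|\Delta h_k|$ for every $k$; the cases $H(u)=0$ and $\Delta h_k=0$ are trivial. As $|s_nH|\le|H|$, dominated convergence shows that \eqref{identity} tends to the denominator of $\mathrm{I}_F(h)$.

Since $y\,(\sgn y)_+=y_+$, the same lines with $(s_n)_+$ in place of $s_n$ show that the numerator of $\mathrm{I}_n$ tends to the numerator of $\mathrm{I}_F(h)$. Dividing gives \eqref{limit}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm-noise}}

Substitute $y_+=(|y|+y)/2$ in the numerator of $\mathrm{I}_n$ and telescope. On the event $\{B_n>0\}$, whose probability tends to $1$, we obtain
\[
\mathrm{I}_n-\frac12=\frac{1}{2B_n}\cdot\frac{Y_{n,n}-Y_{1,n}}{\sqrt n}.
\]
Since $(Y_{n,n}-Y_{1,n})^2\le2\sum_{i=1}^nY_i^2$, the last factor has second moment at most $2\mathbf{E}[Y^2]$ and is thus bounded in probability. The first factor tends to $0$ in probability. \hfill$\square$

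\subsection{A note on condition (C2)}
\label{reading}

The proofs are now complete. This note only shows that the convention $g'=H$, which we share with the original paper, holds automatically once $g$ is continuous outside $T$. We use two standard facts (e.g., Varberg, 1965). An absolutely continuous function maps null sets to null sets. Any function maps the set on which its derivative exists and equals $0$ to a null set.

Fix $[v,w]\subset(0,1)\setminus T$, and choose $K\in C^1[0,1]$ with $K'=H$ on $[v,w]$. Put $\psi=h-K\circ F$ and $R=\{F^{-1}(u):v\le u\le w\}$. Then $\psi(R)=(g-K)([v,w])$ is an interval, by the continuity of $g$.

At almost every $x\in R$ we have $F'(x)=f(x)$ and hence $\psi'(x)=h'(x)-H(F(x))f(x)=0$. These points have a null image under $\psi$. So does the remaining null subset of $R$, for the following reason. Since $h$ is differentiable at every point of $R$, this set is a countable union of sets on which $h$ is Lipschitz. On each of them, $h$ agrees with a Lipschitz function on the line, and so $\psi$ agrees with an absolutely continuous function.

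The interval $\psi(R)$ is therefore a single point. Thus $g-K$ is constant on $[v,w]$, and $g'=H$ on $(v,w)$.

\section{Summary and concluding notes}
\label{conclude}

Both consistency theorems of Gribkova and Zitikis (2018) follow, with almost sure convergence, from identity \eqref{identity} and dominated convergence. The lengths of the cells are never estimated, which is why the endpoints need no separate analysis.

The argument of Section~\ref{proof-main} gives somewhat more than we have stated. Independence served only to make the sequence $(U_i)$ dense, and ties merely create empty cells. Hence Theorem~\ref{thm-main} also holds for stationary ergodic inputs with marginal cdf $F$.

The continuity of $H$ can be dropped as well: it is enough that $g$ be non-constant and satisfy \eqref{increment} with an integrable $H$. In that case $g'=H$ almost everywhere by Lebesgue's differentiation theorem. If $g'(u)>0$, then $g(v_n)\le g(u)<g(w_n)$ for all large $n$, and the reverse inequalities hold if $g'(u)<0$. So $s_nH\to|H|$ and $(s_n)_+H\to H_+$ almost everywhere, and the rest of the proof is unchanged.

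\section*{References}

\begin{description}
\item Chen, L., Davydov, Y., Gribkova, N.\ and Zitikis, R.\ (2018). Estimating the index of increase via balancing deterministic and random data. \textit{Mathematical Methods of Statistics}, 27. arXiv:1712.09661.

\item Davydov, Y.\ and Zitikis, R.\ (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. \textit{Modern Stochastics: Theory and Applications}, 4, 219--231.

\item Gribkova, N.\ and Zitikis, R.\ (2018). Assessing transfer functions in control systems. arXiv:1805.10633.

\item Gribkova, N.\ and Zitikis, R.\ (2019). Statistical detection and classification of background risks affecting inputs and outputs. \textit{Metron}, 77.

\item Gribkova, N.\ and Zitikis, R.\ (2020). Detecting intrusions in control systems: a rule of thumb, its justification and illustrations. \textit{Journal of Statistics and Management Systems}, 23. Numbering as in arXiv:1806.06295.

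\item Natanson, I.P.\ (1955). \textit{Theory of Functions of a Real Variable}, Volume I. Ungar, New York.

\item Sun, N., Yang, C.\ and Zitikis, R.\ (2022). Detecting systematic anomalies affecting systems when inputs are stationary time series. \textit{Applied Stochastic Models in Business and Industry}, 38. Numbering as in arXiv:2011.10195.

\item Varberg, D.E.\ (1965). On absolutely continuous functions. \textit{American Mathematical Monthly}, 72, 831--841.
\end{description}

\end{document}
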